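# Which Scaling of the Score? Minimax Tracking of a Time Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a gradient recursion on the log-likelihood is ever the best possible way to track a slowly moving parameter. We show that it is, among all estimators and with the exact leading constant, when the parameter may react to past observations. For every locally quadratic loss, the optimal scaling of the score solves a pair of matrix equations. The identity, the inverse square root and the inverse of the Fisher information are minimax for gradient, Kullback–Leibler and squared-error loss, respectively. The constant is exact in the limit where either the dimension or the permitted ratio of peak to root-mean-square speed is large. For Kullback–Leibler loss in location models we also give an explicit lower bound in every dimension.

## 1 Introduction

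For a static parameter, the Fisher information determines the best asymptotic accuracy, and maximum likelihood attains it. When the parameter moves, it is common to take one gradient step on each new log-likelihood. Lanconelli and Lauria [13] prove that this recursion stays within a bounded mean-square distance of a parameter with bounded increments, using the information identity to control the noise. Upper bounds that allow the parameter to depend on past data appear in [1] and [5], and [8] treats matrix gains and misspecification. For deterministic paths in regression, [7] finds the minimax risk up to conditioning factors. For exogenous random walks and diffusions, optimal gains are studied in [2], [16] and [14].

We ask whether the Fisher information also determines the best possible tracking accuracy under the curvature assumptions of [13], and whether a recursion attains it. We allow the parameter to react to past data, as in [1] and [5]. With this freedom the answer to both questions is yes.

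The question bears on score driven models [4]. There the score is usually multiplied by $\mathcal I^{-\gamma}$, where $\mathcal I$ is the Fisher information and $\gamma\in\{0,\frac12,1\}$. The one-step optimality results in [3], [12] and [6] justify the direction of the update but do not select $\gamma$. We find that each choice is minimax for its own loss, and that a wrong pairing can cost an arbitrarily large factor.

Our lower bounds borrow three ideas. Amplifying the observer's error is the mechanism of Schalkwijk–Kailath feedback coding [18], which [9] relates to unstable linear systems. Our integration by parts is a localized van Trees inequality [11]. The volume argument of Section 3.5 is of the kind used in data-rate theorems [15]. A related one-step Gaussian saddle point appears in robust Kalman filtering [19].

Section 2 contains the assumptions, the results and two examples. Section 3 contains the proofs.

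## 2 Statement of the main results

Let $p(\cdot|\lambda)$, $\lambda\in\mathbb R^d$, be positive probability densities with respect to a fixed $\sigma$-finite measure. Write $\mathbb E_\lambda$ for the corresponding expectation, $\|\cdot\|$ for the Euclidean and operator norms, and $I_d$ for the identity matrix. Set
$$s(x,\lambda):=\nabla_\lambda\ln p(x|\lambda),\qquad \mathcal I(\lambda):=\mathbb E_\lambda[s(X,\lambda)s(X,\lambda)^\top],\qquad D(\mu,\lambda):=\mathbb E_\mu\ln\frac{p(X|\mu)}{p(X|\lambda)}.$$
Starting from any $\lambda_1\in\mathbb R^d$, we study
$$\lambda_{t+1}:=\lambda_t+\alpha S(\lambda_t)s(X_t,\lambda_t),\tag{2.1}$$
where $S(\lambda)$ is positive definite. The choice $S=I_d$ is the algorithm of [13], whose curvature conditions we keep.

**Assumption 2.1 (Curvature of the log-likelihood).** The function $\ln p(x|\cdot)$ is twice continuously differentiable, and there are $0<\ell\le L$ with
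$$\ell I_d\preceq-\nabla^2_\lambda\ln p(x|\lambda)\preceq LI_d\quad\text{for all }x,\lambda.$$

Let $\rho(\lambda,\mu)$ be the loss from reporting $\lambda$ when the truth is $\mu$.

**Assumption 2.2 (Locally quadratic loss).** The function $\rho$ is measurable. There are $c_0,C_0>0$ and a Lipschitz map $W$ into symmetric matrices, with $c_0I_d\preceq W\preceq C_0I_d$, such that
$$\rho(\lambda,\mu)\ge c_0\|\lambda-\mu\|^2,\qquad |\rho(\lambda,\mu)-\langle\lambda-\mu,W(\mu)(\lambda-\mu)\rangle|\le C_0\|\lambda-\mu\|^3.$$

**Assumption 2.3 (Predictable parameter of bounded speed).** Let $K>0$ and $1\le b<\infty$. For some filtration $\{\mathcal F_t\}_{t\ge0}$, the parameter $\lambda_t^*$ is $\mathcal F_{t-1}$-measurable. The observation $X_t$ is $\mathcal F_t$-measurable, with conditional density $p(\cdot|\lambda_t^*)$ given $\mathcal F_{t-1}$. Moreover $\mathbb E\|\lambda_1^*\|^4<\infty$, and $\Delta_t:=\lambda^*_{t+1}-\lambda_t^*$ satisfies
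$$\mathbb E\|\Delta_t\|^2\le K^2,\qquad\|\Delta_t\|\le bK\quad\text{almost surely}.$$

We call such a process a *drift* and denote their class by $\mathcal D(K,b)$. The case $b=1$ is the increment bound of [13], where $\lambda_t^*$ is deterministic.

An *estimator* is a sequence of measurable functions $\hat\lambda_t$ of $X_1,\dots,X_{t-1}$. Its risk and the minimax risk are
$$R:=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\rho(\hat\lambda_t,\lambda_t^*),\qquad\mathcal R(K,b):=\inf_{\hat\lambda}\sup_{\mathcal D(K,b)}R.$$

We show in Section 3.2 that for each $\lambda$ there is exactly one pair of symmetric positive definite matrices $S=S(\lambda)$, $M=M(\lambda)$ with
$$MS+SM=2S\mathcal IS,\qquad 3W+M^2=2(MS\mathcal I+\mathcal ISM).\tag{2.2}$$
We also show that there is $\kappa\ge1$ such that all eigenvalues of $\mathcal I,W,S,M$ lie in $[1/\kappa,\kappa]$ for every $\lambda$. Multiplying the first equation by $M$ and the second by $S$, and taking traces, gives
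$$\Theta(\lambda):=\operatorname{tr}(WS)=\operatorname{tr}(MSM)=\operatorname{tr}(MS\mathcal IS).\tag{2.3}$$
Put $\Theta^*:=\sup_\lambda\Theta(\lambda)$.

**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Run (2.1) with $S$ from (2.2) and $\alpha=(4K^2/\Theta^*)^{1/3}$. For every $b$ there is a constant $C$ such that, for all sufficiently small $K$ and all drifts in $\mathcal D(K,b)$,*
$$R\le(2K\Theta^*)^{2/3}+CK.$$

*(ii) For every $\varepsilon>0$ there is $n_0$, depending only on $\varepsilon$ and $\kappa$, with the following property. If $\max\{b,d\}\ge n_0$, then for all sufficiently small $K$ there is a drift in $\mathcal D(K,b)$ against which every estimator has*
$$R\ge(1-\varepsilon)(2K\Theta^*)^{2/3}.$$

*In particular, for every model and every dimension,*
$$\lim_{b\to\infty}\liminf_{K\to0}\frac{\mathcal R(K,b)}{K^{2/3}}=\lim_{b\to\infty}\limsup_{K\to0}\frac{\mathcal R(K,b)}{K^{2/3}}=(2\Theta^*)^{2/3}.$$

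**Remark 2.5 (The three scalings).** If $W=\mathcal I^{2-2\gamma}$, then $S=\mathcal I^{-\gamma}$ and $M=\mathcal I^{1-\gamma}$ solve (2.2). Section 3.1 verifies Assumption 2.2 for the following losses.

| Loss $\rho(\lambda,\mu)$ | $W$ | Minimax scaling | $\Theta$ |
|---|---|---|---|
| $\rho_0=\lVert\mathbb E_\mu s(X,\lambda)\rVert^2$ | $\mathcal I^2$ | $I_d$ | $\operatorname{tr}\mathcal I^2$ |
| $\rho_{1/2}=2D(\mu,\lambda)$ | $\mathcal I$ | $\mathcal I^{-1/2}$ | $\operatorname{tr}\mathcal I^{1/2}$ |
| $\rho_1=\lVert\lambda-\mu\rVert^2$ | $I_d$ | $\mathcal I^{-1}$ | $\operatorname{tr}\mathcal I^{-1}$ |

These are the usual measures of accuracy in optimization: gradient norm, objective gap and distance. For them, $\kappa$ can be chosen in terms of $\ell$ and $L$ alone. Hence, with $\ell$ and $L$ fixed, the constant is also exact for $b=1$ as $d\to\infty$.

**Remark 2.6.** For $\rho_1$, the proof of (i) also bounds $\limsup_t\mathbb E\|\lambda_t-\lambda_t^*\|^2$. The triangle inequality then gives, in the criterion of [13],
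$$\limsup_{t\to\infty}\|\lambda_{t+1}-\lambda_t^*\|_{\mathbb L^2(\Omega)}\le\Big(2K\sup_\lambda\operatorname{tr}\mathcal I(\lambda)^{-1}\Big)^{1/3}+O(K^{2/3}).$$
The bound in [13] does not vanish with $K$. The bound in [5] has order $(K\sigma^2/\ell^2)^{1/3}$, where $\sigma^2$ bounds the variance of the gradient noise. At the true parameter that variance is $\operatorname{tr}\mathcal I$, and for $d\ge2$ the quantity $\operatorname{tr}\mathcal I/\ell^2$ can exceed $\operatorname{tr}\mathcal I^{-1}$ by a factor of order $dL/\ell$.

We do not determine the exact constant when $b$ and $d$ are both fixed. For $b=1$ and Kullback–Leibler loss, the next result locates it within a factor of at most $3^{1/3}$ when the information is constant, as it is in location models.

**Theorem 2.7.** *Let Assumption 2.1 hold with $\mathcal I$ constant, and take $\rho=\rho_{1/2}$. Put $\Theta=\operatorname{tr}\mathcal I^{1/2}$ and $d_*:=\Theta/\|\mathcal I^{1/2}\|\in[1,d]$. Then, as $K\to0$,*
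$$\Big(\frac{d_*}{d_*+2}\Big)^{1/3}-o(1)\le\frac{\mathcal R(K,1)}{(2K\Theta)^{2/3}}\le1+o(1).$$

**Example 2.8.** Consider the canonical exponential family
$$p(x|\lambda)=\exp\{\langle\lambda,T(x)\rangle-A(\lambda)\},\qquad \ell I_d\preceq\nabla^2A\preceq LI_d.$$
The minimax recursion for $\rho_\gamma$ is
$$\lambda_{t+1}=\lambda_t+\alpha\,[\nabla^2A(\lambda_t)]^{-\gamma}\big(T(X_t)-\nabla A(\lambda_t)\big),\qquad\alpha^3=\frac{4K^2}{\sup_\lambda\operatorname{tr}\big([\nabla^2A(\lambda)]^{2-3\gamma}\big)}.$$

The second example shows that both the pairing in Remark 2.5 and the dependence on past data matter.

**Example 2.9.** Let $p(\cdot|\lambda)=N(\lambda,\mathcal I^{-1})$, and use the scaling $\mathcal I^{-\beta}$ under the loss $\rho_\gamma$. Let the parameter move at constant speed $K$ along an eigenvector of $\mathcal I$.

In an eigendirection with eigenvalue $u$, the error is an autoregression with coefficient $1-\alpha u^{1-\beta}$. Its limiting variance is at least $\alpha u^{-\beta}/2$. If it is stable, its limiting bias in the direction of motion has size $K/(\alpha u^{1-\beta})$. Choosing the worst direction, for every $\alpha>0$ we get
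$$R\ge\frac{K^2\|\mathcal I^{\beta-\gamma}\|^2}{\alpha^2}+\frac\alpha2\operatorname{tr}\mathcal I^{2-2\gamma-\beta}\ge\frac34\Big(2K\|\mathcal I^{\beta-\gamma}\|\operatorname{tr}\mathcal I^{2-2\gamma-\beta}\Big)^{2/3}.$$
Take $\mathcal I=\operatorname{diag}(u,1,\dots,1)$ and let $d\to\infty$. The ratio of the last expression to $(2K\Theta^*)^{2/3}$ tends to $\frac34\max\{1,u^{\beta-\gamma}\}^{2/3}$. This is unbounded in $u$ unless $\beta=\gamma$.

Now take $\beta=\gamma=1$ and allow only deterministic drifts. An average with one-sided triangular weights of width $h$, as in [17], has risk at most
$$(1+o(1))\big(K^2h^2/9+4\Theta^*/(3h)\big).$$
The optimal $h$ gives $(3^{-1/3}+o(1))(2K\Theta^*)^{2/3}$, and $3^{-1/3}<3/4$. So the recursion is not minimax against deterministic drifts.

## 3 Proof of the main results

Constants $c,C>0$ may change from line to line. They never depend on $K$, $t$, the drift or the estimator.

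### 3.1 Consequences of the curvature assumption

**Lemma 3.1.** *Write $h=\mu-\lambda$.*

*(a) $\mathbb E_\lambda s(X,\lambda)=0$ and $\mathbb E_\mu\|s(X,\lambda)\|^4\le C(1+\|h\|^4)$.*

*(b) The map $\mathcal I$ is Lipschitz, and*
$$\|\mathbb E_\mu s(X,\lambda)-\mathcal I(\lambda)h\|\le C\|h\|^2,\qquad\|\mathbb E_\mu[s(X,\lambda)s(X,\lambda)^\top]-\mathcal I(\lambda)\|\le C(\|h\|+\|h\|^2).$$

*(c) The function $D(\mu,\cdot)$ is $\ell$-strongly convex with minimum $0$ at $\mu$. Its gradient is $-\mathbb E_\mu s(X,\cdot)$ and is $L$-Lipschitz. Also $\ell I_d\preceq\mathcal I\preceq LI_d$.*

*(d) If $\|\delta\|\le1$, then $|D(\mu+\delta,\lambda)-D(\mu,\lambda)|\le C\|\delta\|(\|\delta\|+\|h\|+\|h\|^2)$.*

*Proof.* Taylor's formula gives
$$\frac{p(x|\mu)}{p(x|\lambda)}=\exp\{\langle h,s(x,\lambda)\rangle-r(x)\},\qquad0\le r(x)\le \frac L2\|h\|^2.$$
The left side has $\mathbb E_\lambda$-mean one, so $\mathbb E_\lambda e^{\langle h,s(X,\lambda)\rangle}\le e^{L\|h\|^2/2}$ for every $h$. Thus the score is centred and has exponential moments of every order, uniformly in $\lambda$. Since $\|s(x,\lambda)-s(x,\mu)\|\le L\|h\|$, (a) follows.

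For $\|h\|\le1$, the inequality $|e^u-1-u|\le u^2e^{|u|}$ now gives
$$\mathbb E_\lambda\Big|\frac{p(X|\mu)}{p(X|\lambda)}-1-\langle h,s(X,\lambda)\rangle\Big|^2\le C\|h\|^4.\tag{3.1}$$
Integrating the expression inside the modulus against $s$ and $ss^\top$, and using Cauchy–Schwarz, proves the estimates in (b) for $\|h\|\le1$. For $\|h\|>1$ they follow from (a). For $\|h\|\le1$, replacing $s(X,\lambda)$ by $s(X,\mu)$ in the second estimate costs $O(\|h\|)$. Hence $\mathcal I$ is Lipschitz.

The statements about $D$ in (c) follow from Assumption 2.1, (a) and dominated differentiation. They give
$$\ell\|h\|^2\le\langle h,\mathbb E_\mu s(X,\lambda)\rangle\le L\|h\|^2.$$
Letting $h\to0$ and using (b) bounds $\mathcal I$.

Finally,
$$D(\mu+\delta,\lambda)-D(\mu,\lambda)=D(\mu+\delta,\mu)+\mathbb E_\mu\Big[\Big(\frac{p(X|\mu+\delta)}{p(X|\mu)}-1\Big)\ln\frac{p(X|\mu)}{p(X|\lambda)}\Big].$$
The first term is at most $L\|\delta\|^2/2$. The two factors in the second have $\mathbb L^2$ norms $O(\|\delta\|)$ and $O(\|h\|+\|h\|^2)$, by (3.1) and Taylor's formula. This proves (d). ∎

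In particular, $\nabla_\lambda D(\mu,\lambda)=\mathcal I(\mu)(\lambda-\mu)+O(\|h\|^2)$, and its norm lies between $\ell\|h\|$ and $L\|h\|$. Squaring verifies Assumption 2.2 for $\rho_0$. Integrating along the segment from $\mu$ to $\lambda$, together with (c), verifies it for $\rho_{1/2}$.

### 3.2 The matrix equations

**Lemma 3.2.** *For positive definite $\mathcal I$ and $W$, the system (2.2) has a unique positive definite solution. It is a Lipschitz function of $(\mathcal I,W)$ on compact sets of positive definite pairs.*

*Proof.* For symmetric $S,M$ set
$$F(S,M):=3\operatorname{tr}(WS)+\operatorname{tr}(MSM)-2\operatorname{tr}(MS\mathcal IS).$$
The equations (2.2) say that $\nabla_MF=0$ and $\nabla_SF=0$. For $S\succ0$, the first has the smooth solution
$$M(S)=2\int_0^\infty e^{-uS}S\mathcal ISe^{-uS}\,du\succ0.$$
In an orthonormal basis where $S=\operatorname{diag}(s_i)$, we have $M(S)_{ij}=2s_is_j\mathcal I_{ij}/(s_i+s_j)$. Therefore
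$$F(S,M(S))=3\sum_iW_{ii}s_i-\sum_{i,j}\frac{2s_i^2s_j^2}{s_i+s_j}\mathcal I_{ij}^2.$$

As a function of the basis and the $s_i$, the right side extends continuously to $s_i\ge0$. It is at most $\sum_i(3W_{ii}s_i-\mathcal I_{ii}^2s_i^3)$, so it attains its maximum. At a maximizer no $s_i$ vanishes, because raising $s_i$ from $0$ to $u$ gains $3W_{ii}u$ and loses $O(u^2)$. The maximizer is thus positive definite. Since $\nabla_MF(S,M(S))=0$, the chain rule gives $\nabla_SF=0$ there. This proves existence.

Put $\mathcal G:=(-\nabla_SF,\nabla_MF)$. Take two positive definite pairs with difference $(\delta_S,\delta_M)=(S-S',M-M')$. Expanding $F$, which is quadratic in each variable separately, gives
$$\langle\mathcal G(S,M)-\mathcal G(S',M'),(\delta_S,\delta_M)\rangle=\operatorname{tr}(\delta_M(S+S')\delta_M)+2\operatorname{tr}((M+M')\delta_S\mathcal I\delta_S).$$
The right side is positive unless the pairs coincide, which proves uniqueness.

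Now let $(S,M)$ and $(S',M')$ be the solutions for $(\mathcal I,W)$ and $(\mathcal I',W')$. Apply the last identity to the operator $\mathcal G'$ built from $(\mathcal I',W')$, and drop the nonnegative terms containing $S'$ and $M'$. This gives
$$c\|(\delta_S,\delta_M)\|\le\|\mathcal G'(S,M)-\mathcal G(S,M)\|\le C(\|\mathcal I-\mathcal I'\|+\|W-W'\|),$$
where $c,C$ depend only on $d$ and the extreme eigenvalues of $S,M,\mathcal I'$. So the solution is continuous. On compact sets its eigenvalues therefore stay away from $0$ and $\infty$, and the same inequality gives a uniform Lipschitz bound. ∎

By Lemma 3.1 and Assumption 2.2, the maps $S(\lambda)$ and $M(\lambda)$ are Lipschitz and $\kappa$ exists.

### 3.3 Proof of Theorem 2.4(i)

Set $e_t:=\lambda_t-\lambda_t^*$ and $v_t:=\alpha S(\lambda_t)s(X_t,\lambda_t)$. Then
$$e_{t+1}=e_t+v_t-\Delta_t,\qquad\|\Delta_t\|\le C\alpha^{3/2}.$$

We first bound the fourth moment of the error. Let $U_t:=D(\lambda_t^*,\lambda_t)$, which is comparable to $\|e_t\|^2$, and let $g_t:=\nabla_\lambda D(\lambda_t^*,\lambda_t)$. Lemma 3.1(c) and (d) give $0\le U_{t+1}\le U_t+Y_t$, where
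$$Y_t:=\langle g_t,v_t\rangle+C\big(\|v_t\|^2+\alpha^{3/2}\|e_t\|+\alpha^{3/2}\|e_t\|^2+\alpha^3\big).$$
We have $\mathbb E[v_t|\mathcal F_{t-1}]=-\alpha S(\lambda_t)g_t$ and $\|g_t\|\ge\ell\|e_t\|$. For small $\alpha$, Lemma 3.1(a) and Young's inequality yield
$$\mathbb E[Y_t|\mathcal F_{t-1}]\le-c\alpha U_t+C\alpha^2,\qquad\mathbb E[Y_t^2|\mathcal F_{t-1}]\le C\alpha^2(U_t+U_t^2+\alpha^2).$$
Squaring the inequality for $U_{t+1}$ and using Young's inequality again gives
$$\mathbb EU_{t+1}^2\le(1-c\alpha)\mathbb EU_t^2+C\alpha^3.$$
Since $\mathbb EU_1^2<\infty$, all these moments are finite, and
$$\mathbb E\|e_t\|^4\le C\alpha^2\quad\text{for all large }t.\tag{3.2}$$

Next, write $\mathcal I_t,W_t,S_t,M_t$ for the values at $\lambda_t^*$, and set $V_t:=\langle e_t,M_te_t\rangle$. For large $t$,
$$\mathbb EV_{t+1}-\mathbb EV_t=\mathbb E[\mathcal A_1+\mathcal A_2+\mathcal A_3]+O(\alpha^{5/2}),$$
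where
$$\mathcal A_1:=2\langle M_te_t,v_t\rangle,\qquad\mathcal A_2:=\langle v_t,M_tv_t\rangle,\qquad\mathcal A_3:=-2\langle M_te_t,\Delta_t\rangle.$$
Indeed, the omitted terms are bounded by $C\|\Delta_t\|(\|e_{t+1}\|^2+\|v_t\|+\|\Delta_t\|)$.

Lemma 3.1(b), (2.2) and (2.3) give
$$\begin{aligned}
\mathbb E[\mathcal A_1|\mathcal F_{t-1}]&=-\alpha\langle e_t,(M_tS_t\mathcal I_t+\mathcal I_tS_tM_t)e_t\rangle+O(\alpha\|e_t\|^3)\\
&=-\tfrac{3\alpha}2\langle e_t,W_te_t\rangle-\tfrac\alpha2\|M_te_t\|^2+O(\alpha\|e_t\|^3),\\
\mathbb E[\mathcal A_2|\mathcal F_{t-1}]&=\alpha^2\Theta(\lambda_t^*)+O\big(\alpha^2(\|e_t\|+\|e_t\|^2)\big).
\end{aligned}$$
Also $\mathcal A_3\le\frac\alpha2\|M_te_t\|^2+\frac2\alpha\|\Delta_t\|^2$, and $2K^2/\alpha=\alpha^2\Theta^*/2$. Using (3.2) and Assumption 2.2, we obtain
$$\mathbb EV_{t+1}-\mathbb EV_t\le-\tfrac{3\alpha}2\big(\mathbb E\rho(\lambda_t,\lambda_t^*)-\alpha\Theta^*\big)+C\alpha^{5/2}.\tag{3.3}$$
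Summing over $t$ and using $V_t\ge0$ yields $R\le\alpha\Theta^*+C\alpha^{3/2}$, which is (i).

For $\rho_1$ we have $V_t=\rho_1(\lambda_t,\lambda_t^*)$, so iterating (3.3) proves the bound used in Remark 2.6. ∎

### 3.4 Proof of Theorem 2.4(ii)

Fix $\eta\in(0,1)$ and a positive integer $n$, both to be chosen. Move the origin to a point where $\Theta\ge(1-\eta)\Theta^*$, and write $\mathcal I,W,S,M,\Theta$ for the values there. Note that $\Theta\ge d/\kappa^2$. In this subsection, define $\alpha$ and three durations by
$$2K=(1+\eta)\alpha^{3/2}\Theta^{1/2},\qquad N_1:=\lceil2\kappa/\alpha\rceil,\quad N_2:=\lfloor n/\alpha\rfloor,\quad N_3:=\lceil4n^{3/4}/\alpha\rceil.$$

**Step 1: a parameter that runs away from the recursion.** We first define an auxiliary process, without speed constraints, in which $X_t$ has conditional density $p(\cdot|\mu_t)$. Draw $\zeta\sim N(0,\alpha S)$ and put $\mu_t:=(1+t/N_1)\zeta$ for $-N_1\le t\le0$. Set $m_0:=0$ and, for $t\ge0$,
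$$z_t:=\mu_t-m_t,\qquad\mu_{t+1}:=\mu_t+\tfrac\alpha2Mz_t,\qquad m_{t+1}:=m_t+\alpha Ss(X_t,m_t).\tag{3.4}$$

We use the diffusion approximation for Markov chains [10, Chapter 7, Corollary 4.2] in the following form. Suppose that:

- the conditional first and second moments of the increments, divided by $\alpha$, converge locally uniformly to the drift and diffusion matrix of a linear stochastic differential equation;
- the conditional fourth moments are $o(\alpha)$, locally uniformly;
- the initial laws converge.

Then the chain, run with time step $\alpha$, converges in law to the solution. The limit is continuous, so we may use the uniform norm on $[0,n]$.

By Lemma 3.1(a) and (b), this applies to $\alpha^{-1/2}(z_t,\mu_t)$. The limit $(Z,Y)$ satisfies
$$dZ=\Gamma Z\,d\tau-S\mathcal I^{1/2}dB,\qquad dY=\tfrac12MZ\,d\tau,\qquad Z(0)=Y(0)\sim N(0,S),$$
where $B$ is a standard Brownian motion. By (2.2),
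$$\Gamma:=\tfrac12M-S\mathcal I=-\tfrac12SMS^{-1},\qquad\Gamma S+S\Gamma^\top+S\mathcal IS=0.$$
Thus $Z$ is stationary with law $N(0,S)$, and $\mathbb E\|MZ(\tau)\|^2=\Theta$.

**Step 2: large speeds and displacements are rare.** Define
$$G_t:=\frac1{\sqrt{\alpha\Theta}}\max_{0\le j\le t}\max\Big\{\frac{\|Mz_j\|}{b(1+\eta)},\frac{\|\mu_j\|}{n^{3/4}}\Big\},\qquad q:=\mathbb P(G_{N_2}>1-\eta/4).$$
Since $(1-\eta/4)(1+\eta)\ge1+\eta/2$, Step 1 gives $\limsup_{K\to0}q\le q_1+q_2$, where
$$q_1:=\mathbb P\Big(\sup_{[0,n]}\|MZ\|\ge b(1+\tfrac\eta2)\sqrt\Theta\Big),\qquad q_2:=\mathbb P\Big(\sup_{[0,n]}\|Y\|\ge\tfrac12n^{3/4}\sqrt\Theta\Big).$$

Below, $C_\kappa$ depends only on $\kappa$. Stationarity, Jensen's inequality and Doob's inequality give, for $h\le1$,
$$\mathbb E\sup_{0\le u\le h}\|Z(\tau+u)-Z(\tau)\|^4\le C_\kappa h^2d^2.\tag{3.5}$$
Hence $\mathbb E\sup_{[0,n]}\|Z\|^4\le C_\kappa nd^2$. The identity
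$$Y(\tau)=Z(0)+\tfrac12M\Gamma^{-1}\big(Z(\tau)-Z(0)+S\mathcal I^{1/2}B(\tau)\big)$$
then gives $\mathbb E\sup_{[0,n]}\|Y\|^4\le C_\kappa n^2d^2$. By Markov's inequality,
$$q_1\le C_\kappa n/b^4,\qquad q_2\le C_\kappa/n.$$

To bound $q_1$ for large $d$, divide $[0,n]$ into intervals of length $h=1/\lceil\sqrt d\rceil$. The variance of $\|MZ(\tau)\|^2$ is at most $C_\kappa d$. So at each left endpoint, $\|MZ\|\ge(1+\eta/4)\sqrt\Theta$ has probability at most $C_\kappa/(\eta^2d)$. By (3.5), $MZ$ moves by $\eta\sqrt\Theta/4$ or more within an interval with probability at most $C_\kappa h^2/\eta^4$. A union bound gives
$$q_1\le C_\kappa n/(\eta^4\sqrt d).$$

Choose $n=n(\eta,\kappa)$ so large that
$$q_2\le\eta^4/3,\qquad\kappa^3e^{-\sqrt n/\kappa}\le\eta/2,\qquad\frac{n-\sqrt n}{2\kappa+n+4n^{3/4}}>1-\eta.\tag{3.6}$$
Then choose $n_0(\eta,\kappa)$ so that $q_1\le\eta^4/3$ whenever $\max\{b,d\}\ge n_0$. For small $K$ we now have $q\le\eta^4$.

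**Step 3: an admissible drift.** We define a block of $N_1+N_2+N_3$ steps, starting at time $-N_1$. If $G_0>1$, an event determined by $\zeta$, the parameter stays at the origin throughout. Otherwise:

1. It follows $\mu_t$ up to time $\sigma:=\min\{N_2,\inf\{t\ge0:G_t>1\}\}$.
2. It rests until time $N_2$.
3. It returns to the origin in $N_3$ equal steps.

Before time $0$, the increments have norm at most $\frac\alpha2\|Mz_0\|\mathbf 1_{\{G_0\le1\}}$. For $0\le t<N_2$, their norm is $\frac\alpha2\|Mz_t\|\mathbf 1_{\{G_t\le1\}}$. Both are at most $bK$.

The variables $\alpha^{-1}\|Mz_t\|^2\mathbf 1_{\{G_t\le1\}}$ are bounded by $\min\{\alpha^{-1}\|Mz_t\|^2,4b^2\Theta\}$. By Step 1, their expectations are at most $\Theta+o(1)$, uniformly in $t\le N_2$. So for small $K$ these increments have mean square at most $K^2$.

Finally, $\|\mu_\sigma\|\le n^{3/4}\sqrt{\alpha\Theta}+bK\le2n^{3/4}\sqrt{\alpha\Theta}$ for small $K$. The return steps therefore have norm at most $K$.

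Concatenating independent blocks, with all the variables $\zeta$ included in $\mathcal F_0$, gives a drift in $\mathcal D(K,b)$.

**Step 4: the information about the present parameter.** Fix $t$ with $\sqrt n\le\tau:=\alpha t\le n$, and return to the auxiliary process. Put $Q:=I_d+\alpha M/2$.

Hold the observations $x=(x_j)_{-N_1\le j<t}$ fixed. Then $m_j$ does not depend on $\zeta$, and $\mu_j$ is affine in $\zeta$, with derivative
$$P_j=(1+j/N_1)I_d\quad(j\le0),\qquad P_j=Q^j\quad(j\ge0).$$
Change variables from $\zeta$ to $y=\mu_t$; the Jacobian is constant. If $f(y,x)$ is the resulting joint density, then
$$\xi:=\nabla_y\ln f=-Q^{-t}(\alpha S)^{-1}\zeta+\sum_{j=-N_1}^{t-1}Q^{-t}P_js(X_j,\mu_j).$$

The summands, including the first term, are uncorrelated because the scores are conditionally centred. By Step 1, $\max_{j\le N_2}\|\mu_j\|\to0$ in probability, so $\mathbb E\mathcal I(\mu_j)\to\mathcal I$ uniformly in $j$. Passing from Riemann sums to integrals gives, uniformly in $t$,
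$$\alpha\mathbb E[\xi\xi^\top]=e^{-\tau M/2}\big(S^{-1}+\tfrac{2\kappa}3\mathcal I\big)e^{-\tau M/2}+\int_0^\tau e^{-uM/2}\mathcal Ie^{-uM/2}du+o(1).$$
The first equation of (2.2) is equivalent to $S^{-1}M+MS^{-1}=2\mathcal I$. The integral therefore equals $S^{-1}-e^{-\tau M/2}S^{-1}e^{-\tau M/2}$. By (3.6), for small $K$,
$$\alpha\mathbb E[\xi\xi^\top]\preceq(1+\eta)S^{-1},\qquad\text{and so}\qquad\mathbb E\|W^{1/2}S\xi\|^2\le(1+\eta)\Theta/\alpha.\tag{3.7}$$

**Step 5: integration by parts.** Let $\chi:=\min\{1,\frac4\eta(1-G_t)_+\}$. For fixed $x$, this function has compact support in $y$. Since $\|P_jQ^{-t}\|\le1$ for $j\le t$, it is Lipschitz in $y$ with constant $4\kappa/(\eta\sqrt{\alpha\Theta})$. Its gradient vanishes almost everywhere outside $\{0<\chi<1\}$. Using $q\le\eta^4$ and $\Theta\ge\kappa^{-2}$, we get
$$\mathbb E\chi\ge1-\eta^4,\qquad\big(\mathbb E\|W^{1/2}S\nabla_y\chi\|^2\big)^{1/2}\le4\kappa^{9/2}\eta\sqrt{\Theta/\alpha}.\tag{3.8}$$

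Take any estimator and condition on the preceding blocks, which are independent of the current one. Then $\hat\lambda_t$ is a function of $x$. Let $a(x)$ be its projection, in the norm $\|W^{1/2}\cdot\|$, onto the Euclidean ball of radius $n^{3/4}\sqrt{\alpha\Theta}$ about the origin. On $\{\chi>0\}$ this ball contains $\mu_t$, and
$$\rho(\hat\lambda_t,\mu_t)\ge\|W^{1/2}(a-\mu_t)\|^2-O(\alpha^{3/2}).\tag{3.9}$$
Indeed, if $c_0\|\hat\lambda_t-\mu_t\|^2\ge4\kappa n^{3/2}\alpha\Theta$, this follows from the lower bound on $\rho$. Otherwise $\hat\lambda_t$ and $\mu_t$ are both $O(\sqrt\alpha)$. Then (3.9) follows from Assumption 2.2, because the projection does not increase the distance to $\mu_t$.

For each $x$, integration by parts gives
$$\int\langle SW(a-y),\nabla_y(\chi f)\rangle\,dy=\Theta\int\chi f\,dy.$$
Integrating over $x$, we obtain
$$\Theta\,\mathbb E\chi=\mathbb E\big\langle W^{1/2}(a-\mu_t),\,W^{1/2}S(\chi\xi+\nabla_y\chi)\big\rangle.$$
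Cauchy–Schwarz, (3.7) and (3.8) yield
$$\mathbb E\big[\|W^{1/2}(a-\mu_t)\|^2\mathbf 1_{\{\chi>0\}}\big]\ge\omega\,\alpha\Theta,\qquad\omega:=\frac{(1-\eta^4)^2}{(\sqrt{1+\eta}+4\kappa^{9/2}\eta)^2}.$$

On $\{\chi>0\}$, the drift of Step 3 and the auxiliary process have the same parameter values up to time $t$, and hence the same joint density. By (3.9), the expected loss under that drift is at least $(\omega-o(1))\alpha\Theta$, uniformly over estimators.

By (3.6), the times considered fill at least a fraction $1-\eta$ of each block. Therefore
$$R\ge(1-\eta)(\omega-o(1))\Big(\frac{1-\eta}{1+\eta}\Big)^{2/3}(2K\Theta^*)^{2/3}.$$
Choosing $\eta$ small in terms of $\varepsilon$ and $\kappa$ proves (ii). ∎

### 3.5 Proof of Theorem 2.7

The upper bound is Theorem 2.4(i). For the lower bound, fix $c>\liminf_{K\to0}K^{-1/3}\mathcal R(K,1)^{1/2}$ and put $r:=cK^{1/3}$. Along a sequence $K\to0$ there are estimators $\hat\lambda$ with risk at most $r^2$ throughout $\mathcal D(K,1)$. It suffices to show that
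$$c^3\ge2\Theta/\sqrt{1+2/d_*}.\tag{3.10}$$

Define $v(w):=\psi(\|w\|)w$, where $\psi(u)=(3-u^2)/2$ for $u\le1$ and $\psi(u)=1/u$ for $u\ge1$. This is a continuously differentiable gradient field with $\|v\|\le1$ and $0\preceq\nabla v\preceq\frac32I_d$.

Put $M=\mathcal I^{1/2}$ and $r_*:=r\sqrt{1+2/d_*}$, and consider
$$\lambda_1^*\sim N(0,I_d),\qquad w_t:=M(\lambda_t^*-\hat\lambda_t)/r_*,\qquad\lambda_{t+1}^*:=\lambda_t^*+Kv(w_t).$$
This drift belongs to $\mathcal D(K,1)$. For fixed observations, $\lambda_t^*\mapsto\lambda_{t+1}^*$ is a diffeomorphism of $\mathbb R^d$, because $w\mapsto r_*M^{-1}w+Kv(w)$ is the gradient of a twice continuously differentiable, strongly convex function. Its Jacobian determinant is
$$J_t=\det\Big(I_d+\frac K{r_*}M^{1/2}\nabla v(w_t)M^{1/2}\Big).$$

Write $\rho_t:=\rho_{1/2}(\hat\lambda_t,\lambda_t^*)$ and $u:=\|w_t\|$. We have $\psi(u)\ge(3-u^2)/2$ and $0\ge u\psi'(u)\ge-u^2$. Consequently,
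$$\operatorname{tr}(M\nabla v(w_t))\ge\Theta\psi(u)+\|M\|u\psi'(u)\ge\frac\Theta2\Big(3-\frac{\|M(\lambda_t^*-\hat\lambda_t)\|^2}{r^2}\Big).$$
The trace is also nonnegative. Treating the cases $\rho_t\ge3r^2$ and $\rho_t<3r^2$ separately, Assumption 2.2 gives
$$\min\{\|M(\lambda_t^*-\hat\lambda_t)\|^2,3r^2\}\le\rho_t+Cr^3.$$
Applying $\ln(1+x)\ge x/(1+x)$ to each eigenvalue, we conclude that
$$\ln J_t\ge\frac{\beta K\Theta}{2r_*}\Big(3-\frac{\rho_t}{r^2}-Cr\Big),\qquad\beta:=\Big(1+\frac{3K\|M\|}{2r_*}\Big)^{-1}\to1.\tag{3.11}$$

Let $\pi_n$ be the density of $N(0,n^2I_d)$. By the change of variables formula, the joint density of $(\lambda_{n+1}^*,X_1,\dots,X_n)$ is
$$\pi_1(\lambda_1^*)\prod_{t=1}^n\frac{p(X_t|\lambda_t^*)}{J_t}.$$
The function $\pi_n(\lambda^*_{n+1})\prod_{t=1}^np(X_t|\hat\lambda_t)$ is another probability density on the same space. The relative entropy of the first with respect to the second is nonnegative. Since $\|\lambda_{n+1}^*\|\le\|\lambda_1^*\|+nK$, this gives
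$$\sum_{t=1}^n\mathbb E\ln J_t\le\frac12\sum_{t=1}^n\mathbb E\rho_t+O(\ln n).$$

Insert (3.11), divide by $n$ and let $n\to\infty$. As the risk is at most $r^2$, we obtain
$$\beta K\Theta(2-Cr)\le r^2r_*=c^3K\sqrt{1+2/d_*}.$$
Letting $K\to0$ proves (3.10). ∎

## References

[1] E. Belitser and P. Serra. Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.

[2] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] F. Blasques, S. J. Koopman and A. Lucas. Information-theoretic optimality of observation-driven time series models for continuous responses. *Biometrika* 102, 2015.

[4] D. Creal, S. J. Koopman and A. Lucas. Generalized autoregressive score models with applications. *J. Appl. Econometrics* 28, 2013.

[5] J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. *J. Mach. Learn. Res.* 24(147), 2023.

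[6] R. de Punder, T. Dimitriadis and R.-J. Lange. Expected Kullback–Leibler-based characterizations of score-driven updates. arXiv:2408.02391.

[7] Y. Demidovich and P. Richtárik. Drift, computation, and prediction: toward an optimization foundation for continual learning. arXiv:2612.43520.

[8] S. Donker van Heel, R.-J. Lange, B. van Os and D. van Dijk. Gradient-based filtering under misspecification: stability and error bounds. arXiv:2502.05021.

[9] N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Trans. Automat. Control* 49, 2004.

[10] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[12] P. Gorgi, C. S. A. Lauria and A. Luati. On the optimality of score-driven models. *Biometrika* 111, 2024.

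[13] A. Lanconelli and C. S. A. Lauria. Maximum likelihood with a time varying parameter. arXiv:2302.14529.

[14] G. Livieri and G. Palmari. Proper-score observation-driven filters: local precision and stationary tracking risk. arXiv:2608.02828.

[15] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43, 2004.

[16] D. B. Nelson and D. P. Foster. Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62, 1994.

[17] J. Sacks and D. Ylvisaker. Linear estimation for approximately linear models. *Ann. Statist.* 6, 1978.

[18] J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* 12, 1966.

[19] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn and P. Mohajerin Esfahani. Wasserstein distributionally robust Kalman filtering. *Advances in Neural Information Processing Systems* 31, 2018.
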